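\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dr}{\operatorname{dr}}

\title{Limits of Resolution-Complete Safety Falsification\\ for Linear Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far resolution-complete safety falsification can be carried for discrete-time linear hybrid systems with rational data, stable and controllable modes, and bounded initial sets and guards. We show that no resolution-complete algorithm exists for this class, even if its counterexamples may violate every constraint by a given tolerance $\delta$. This holds with three states and one input. In a larger fixed dimension, it holds for two modes that start at rest and switch freely inside a cube. The obstruction is that switching can hide state directions from the input. We prove that two hidden directions are needed: for a fixed set of modes that hides at most one, the problem with tolerance is solvable in time polynomial in the size of the system and in the ratio of the state bound to $\delta$. The exponent must depend on the modes, already in the plane. Consequently, with $n$ states and $m$ inputs, the problem with tolerance has a general algorithm if and only if $n-m\le1$.
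\end{abstract}

\section{Introduction}
\subsection{Background}
Safety of hybrid systems over an infinite time horizon is undecidable~\cite{Alur}, and so is reachability for piecewise affine maps of the plane~\cite{KCG}. Exact questions remain undecidable in very restricted linear settings. Examples are reachability with a finite union of affine subspaces as the control set~\cite{FOPSW} and, by a recent result, mortality of $2\times2$ integer matrices~\cite{Quartz}.

The usual response is to accept approximate answers. One may bound the horizon and weaken the constraints~\cite{Gao}, or perturb the dynamics and analyze the systems whose safety is insensitive to the perturbation~\cite{Franzle,AB,Blanc}. For falsification, the second option has a drawback: a trajectory of the perturbed dynamics need not be one that the plant can execute.

\subsection{Resolution-complete algorithms for safety falsification}
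Bhatia and Frazzoli~\cite{BF} keep the dynamics exact and the horizon infinite, and place the tolerance in the input. Given $l<1$, their algorithms are to find a counterexample with $\|u\|\le1$, or to certify that the interior of the set reachable with $\|u\|\le l$ is safe. The spare input $1-l$, applied for $k$ steps in a controllable mode, moves the state anywhere within a small cell. This suggests a search over finitely many cells whose size is independent of the horizon. Theorem~1 of~\cite{BF} asserts resolution completeness for hybrid systems with stable, controllable modes, and the proof of their Lemma~2 gives a number of iterations quadratic in the number of locations.

The argument takes $k$ consecutive steps in one location, whereas the model allows a switch after every step. Two things can therefore go wrong. The correction may violate a guard or an invariant, and the input may lose its authority under switching. The first difficulty disappears if the constraints are also given a tolerance. This paper is about the second.

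\subsection{Contributions of the paper and relation to other approaches}
We work with rational data under the assumptions of~\cite{BF}. We call the problem \emph{relaxed} when the counterexample must obey the exact dynamics but may miss each constraint set by $\delta$. The \emph{defect} of a set of modes is the number of directions that arbitrarily long switching sequences can keep out of reach of the input. It is at most $n-m$.

Our first result is that neither the original nor the relaxed problem has an algorithm for $n=3$, $m=1$, even with fixed modes and with all guards and invariants equal to one box (Theorem~\ref{thm:three}). Thus Theorem~1 of~\cite{BF} does not hold for the hybrid model of that paper, and no other search strategy can restore it. Our second result gives the same conclusion in the format of the hybrid experiment of~\cite{BF}, though in a larger fixed dimension: two locations, one input, and one cube about the origin as every guard and invariant (Theorem~\ref{thm:two}). There the cube may even be enlarged by any prescribed factor.

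The first construction has defect two, and this is optimal. For fixed modes of defect at most one, we solve the relaxed problem by searching polynomially many samples (Theorem~\ref{thm:alg}). For defect zero the samples form a grid, as in~\cite{BF}. For defect one the exponent cannot be bounded in terms of the dimension (Theorem~\ref{thm:plane}). For a fixed set of modes, $|\cQ|$ locations and a state bound $D$, the length needed for a relaxed counterexample is as follows.
\begin{center}
\begin{tabular}{c|l}
defect & length\\ \hline
$0$ & $O(|\cQ|(D/\delta)^n)$\\
$1$ & at most $(2|\cQ|D/\delta)^C$; no single $C$ serves all sets of modes, even for $n=2$\\
$2$ & no computable bound for some set of modes with $n=3$
\end{tabular}
\end{center}

The closest earlier lower bounds that survive a tolerance are the robust undecidability theorem of Henzinger and Raskin for rectangular automata~\cite{HR} and the inapproximability of probabilistic automata~\cite{CL,MHC}, which are switched linear systems without a continuous input. Neither concerns modes that are stable and controllable, the hypothesis intended to give termination in~\cite{BF}. We borrow the standard encoding of counters by powers of a constant (see~\cite{Alur}) and the use of block matrices to reduce to two modes (see~\cite{BT}). Defect zero is the pathwise controllability of Babaali and Egerstedt~\cite{BE}, and in that case our algorithm is essentially the argument of~\cite{BF}. For defect one we combine the cutting of high excursions, familiar from one-counter automata~\cite{VP}, with Diophantine approximation.

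Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:idea} shows how directions are hidden. The lower bounds are proved in Section~\ref{sec:lower}. Sections~\ref{sec:scalar} and~\ref{sec:alg} develop the matching algorithm, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\|\cdot\|$ is the infinity norm, $F^+$ is the pseudo-inverse of a matrix $F$, and all system data are rational.

\begin{definition}[Hybrid system]
A hybrid system $H$ consists of a finite set $\cQ$ of locations and the following data for $q,q'\in\cQ$:
\begin{itemize}
\item a mode $(A_q,B_q)$, with matrices of sizes $n\times n$ and $n\times m$;
\item closed convex polyhedra $\cS(q)$, $\mathcal I(q)$, $\cT(q)$, $\mathcal G(q,q')$ in $\R^n$, possibly empty, called the initial set, invariant, unsafe set and guard.
\end{itemize}
\end{definition}
A \emph{trajectory} is a finite sequence of pairs $(q,x)$ with $x\in\mathcal I(q)$, the first of which has $x\in\cS(q)$. It proceeds by \emph{steps} $(q,x)\to(q,A_qx+B_qu)$ and by \emph{jumps} $(q,x)\to(q',x)$ with $x\in\mathcal G(q,q')$. Its length is the number of steps. A \emph{counterexample} is a trajectory with all $\|u\|\le1$ that ends in the unsafe set. We write $\cR(l)$ for the set reachable with all $\|u\|\le l$, and $\cR^\circ(l)$ for its interior. The system is \emph{freely switched in $X$} if all guards and invariants equal $X$, and $\cS$ and $\cT$ do not depend on the location.

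\begin{assumption}\label{as}
Every $A_q$ has spectral radius less than one, every $B_q$ has rank $m$, and every mode is controllable. The initial sets and guards are bounded.
\end{assumption}
These are the assumptions of~\cite{BF}, and they hold for all systems below. Each stay in a location begins in an initial set or a guard. By stability, one can therefore compute a \emph{state bound} $D\ge1$ with $\|x\|\le D$ on $\cR(1)$.

\begin{definition}[Resolution completeness]
An algorithm is resolution-complete for a class of systems if, given $H$ in the class and a rational $l\in(0,1)$, it terminates with a counterexample of $H$ or with a correct guarantee that $\cR^\circ(l)\cap\cT=\emptyset$.
\end{definition}
This is the notion of~\cite{BF} for the input families used there, which are given by computable bounds $l_j\to1$.

\begin{definition}[Relaxed falsification]
Let $H^\delta$ be obtained by adding $[-\delta,\delta]^n$ to every initial set, invariant, guard and unsafe set of $H$. The relaxed problem is, given $H$ and a rational $\delta\in(0,1)$, to return a counterexample of $H^\delta$ or a correct guarantee that $\cR(1-\delta)\cap\cT=\emptyset$ in $H$.
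\end{definition}

\begin{definition}[Defect]
Let $\cF$ be a finite set of modes. Applying a word $w\in\cF^k$ sends $x$ to $A_wx+\Gamma_w\tilde u$, where $\tilde u\in\R^{km}$ lists the inputs. The defect of $\cF$ is
\[
\min_{k\ge1}\ \max_{w\in\cF^k}\ (n-\operatorname{rank}\Gamma_w).
\]
\end{definition}
A single controllable mode has defect zero. Taking $k=1$ shows that the defect is at most $n-m$.

\section{Basic Idea}\label{sec:idea}
Write the state as $x=(z,\theta)\in\R^r\times\R$. The next lemma turns an autonomous map of $\R^r$ into a mode that satisfies Assumption~\ref{as}.

\begin{lemma}\label{lem:hide}
Let $M$ be an invertible rational $r\times r$ matrix, and let $c,c'$ be rational vectors such that $(M,c'-c)$ is controllable. One can compute a rational row vector $f$ such that, for every $\beta>0$, the single-input mode
\begin{equation}\label{eq:hide}
\theta^+=f(z-\theta c)+\beta u,\qquad z^+-\theta^+c'=M(z-\theta c)
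\end{equation}
is nilpotent and controllable.
\end{lemma}
\begin{proof}
By pole placement, choose $f$ so that $M+(c'-c)f$ is nilpotent. The state matrix is $A=EP$, where $P(z,\theta)=z-\theta c$ and $Ey=(My+(fy)c',fy)$. Since $PE=M+(c'-c)f$, the matrix $A$ is nilpotent. Feedback does not affect controllability, so we may test it with $f=0$. Then $B=\beta(c',1)$ and $A^jB=\beta(M^j(c'-c),0)$ for $j\ge1$. These vectors span $\R^{r+1}$.
\end{proof}

Suppose such modes are applied in succession, the vector $c'$ of each being the vector $c$ of the next. Then $y=z-\theta c$ evolves by $y^+=My$ whatever the input does. If the constraints exclude every other order of modes, $y$ is an exact memory. Two hidden coordinates can store two counters in their logarithms, and a zero test needs only coarse information about the state.

One hidden coordinate stores a single real counter $\ln|y|$. Its increments may be incommensurable, so a cycle of modes can change it by a very small amount. A grid overlooks such drift, although repetition makes it matter. The algorithm of Section~\ref{sec:alg} therefore adds samples that follow the hidden coordinate exactly.

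\section{Lower Bounds for Resolution-Complete Safety Falsification}\label{sec:lower}
\subsection{Counter graphs and interior points}
A \emph{counter graph} is a finite directed graph with a start node and a set of halting nodes that excludes it. Each edge has an increment $d\in\{-1,0,1\}$. Each node $s$ has a flag $\zeta_s\in\{0,1\}$, and the start node has flag $1$. On input $N\ge0$ the counters start at $(N,0)$, and an edge changes $(i,j)$ to $(j,i+d)$. A walk from the start is \emph{valid} if the second counter is zero at its nodes of flag $1$ and positive at its nodes of flag $0$. Both counters are then always nonnegative. The graph \emph{accepts} $N$ if a valid walk reaches a halting node.

Counter graphs simulate two-counter machines. A node records the instruction, the current order of the counters, and which counters are known to be zero. Edges with $d=0$ exchange the counters, and each operation has an edge to either flag, of which at most one is valid. By Minsky's theorem~\cite[Ch.~14]{Minsky}, some counter graph accepts an undecidable set, and it is undecidable whether a given counter graph accepts $0$.

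\begin{lemma}\label{lem:open}
Consider a trajectory of a system freely switched in $X$, with all states interior to $X$ and all $\|u\|<l$. Suppose that it starts in the interior of $\cS$, or that its first $n$ steps use one mode. Then it ends in $\cR^\circ(l)$.
\end{lemma}
\begin{proof}
By controllability, each map $(x,u)\mapsto A_qx+B_qu$ is onto. Fix the sequence of modes. In the first case, the final state is a surjective linear function of the initial state and the inputs. In the second, it is a surjective affine function of the inputs alone. Such maps are open, and small changes of their arguments preserve the constraints.
\end{proof}

\subsection{Third-order systems with one input}
\begin{theorem}\label{thm:three}
Given a counter graph and a rational $l\in(0,1)$, one can compute a finite set of nilpotent controllable modes with $n=3$ and $m=1$, a box $X$, and a half-space $\cT$, with the following property. Put $\delta_N=20^{-N}/4$. Let $H_N$ be the system freely switched in $X$ whose initial set is the cube of radius $\delta_N$ about $x_N=(6\cdot20^{-N},0,3/2)$.
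\begin{enumerate}
\item[(a)] If the graph accepts $N$, then $\cR^\circ(l)\cap\cT\ne\emptyset$ in $H_N$.
\item[(b)] Otherwise no trajectory of $H_N^{\delta_N}$ reaches its unsafe set, however large the inputs are.
\end{enumerate}
\end{theorem}
\begin{proof}
Take four copies of each node, marked by sign pairs $\sigma\in\{\pm1\}^2$. Let every edge change $(\sigma_1,\sigma_2)$ to $(-\sigma_2,\sigma_1)$, and start with $(1,1)$. Acceptance is unchanged, and no edge is a loop. Let $\nu$ be the number of nodes. Give them distinct integer indices $\iota_s$, in $[3\nu,4\nu)$ for halting nodes and in $[0,\nu)$ for the others, with index $0$ at the start. Put
\[
c_s=(500\,\iota_s,\,-4\zeta_s\sigma_2(s)),\qquad
X=[-4000\nu,4000\nu]\times[-1,1]\times[1,2],\qquad
\cT=\{z_1\ge1500\nu\}.
\]
For each edge $s\to s'$ with increment $d$, take the mode~\eqref{eq:hide} with
\[
c=c_s,\qquad c'=c_{s'},\qquad M(y_1,y_2)=(-y_2,\,20^{-d}y_1).
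\]
Lemma~\ref{lem:hide} applies because $M$ has no real eigenvector and $c'\ne c$. Choose $\beta$ so that $|3/2-fy|<\beta l$ for every mode and all $\|y\|\le6$.

Say that $(z,\theta)$ \emph{represents} the node $s$ with counters $(i,j)$ if
\[
z-\theta c_s=\bigl(\sigma_1(s)\,\omega_1\,20^{-i},\ \sigma_2(s)\,\omega_2\,20^{-j}\bigr)
\quad\text{with }\omega_1,\omega_2\in[3,9].
\]
In that case
\begin{equation}\label{eq:test}
|z_2|=|\omega_2\,20^{-j}-4\zeta_s\theta|.
\end{equation}
By~\eqref{eq:hide}, the mode of an edge $s\to s'$ leads, under any input, to a state that represents $s'$ with counters $(j,i+d)$. The two factors $\omega$ are exchanged.

(a) The point $x_N$ represents the start node with counters $(N,0)$ and $\omega_1=\omega_2=6$. Follow an accepting walk with inputs that keep $\theta=3/2$. These satisfy $|u|<l$. By~\eqref{eq:test}, $|z_2|\le3/10$ throughout, and $|z_1|\le3000\nu+6$. At the halting node $z_1\ge2250\nu-6$, so the state is unsafe. Lemma~\ref{lem:open} gives the claim.

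(b) We show by induction that every state of a trajectory of $H_N^{\delta_N}$ represents the end of a valid walk. All states satisfy $|z_2|\le3/2$ and $1/2\le\theta\le5/2$. The initial state is within $20^{-N}/2$ of $x_N$, so it represents the start with $\omega_1\in[5.5,6.5]$ and $\omega_2=z_2+4\theta\in[3.5,8.5]$.

Suppose the current state represents the end $s$ of a valid walk, so that $\|z-\theta c_s\|\le9$. The mode of an edge leaving any other node would give
\[
|z_2^+|\ \ge\ \frac{500\cdot\frac12-9}{20}-4\cdot\frac52\ >\ \frac32 .
\]
Hence the next step uses an edge $s\to s'$. Apply~\eqref{eq:test} to the new state, with second counter $j'$. If $\zeta_{s'}=0$, then $\omega_220^{-j'}\le3/2$, which forces $j'>0$. If $\zeta_{s'}=1$, then $1/2\le\omega_220^{-j'}\le23/2$, which forces $j'=0$. So the extended walk is valid.

Since $N$ is not accepted, no halting node occurs. Thus $z_1\le1250\nu+9<1500\nu-\delta_N$ throughout.
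\end{proof}

\begin{corollary}\label{cor:three}
For systems with $n=3$ and $m=1$ that are freely switched in a box, there is no resolution-complete algorithm and no algorithm for the relaxed problem. This holds for one fixed choice of the modes, the box and the unsafe set. If these may vary, the relaxed problem is unsolvable at the fixed tolerance $\delta=1/4$.
\end{corollary}
\begin{proof}
Take $l=1/2$. On $H_N$, an algorithm of either kind (with $\delta=\delta_N$) returns a counterexample exactly when $N$ is accepted. Use a graph with an undecidable accepted set. For the last claim, take $N=0$ and vary the graph.
\end{proof}
For the fixed modes above, no computable function of $\delta$ bounds the length needed for a relaxed counterexample. Otherwise finitely many linear programs would decide acceptance.

\begin{remark}
In (a), every input may be changed by up to $1/(4\beta)$. This leaves $z-\theta c_s$ unchanged and keeps $\theta\in[5/4,7/4]$, so the trajectory stays in $X$ and ends in $\cT$. The falsifying inputs thus contain a ball in the supremum norm whose radius is independent of $N$ and of the horizon.
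\end{remark}

\subsection{Two locations, starting at rest}
The preceding systems have many locations, and their box excludes the origin. Both features can be removed at the cost of a larger dimension.

\begin{theorem}\label{thm:two}
There are a dimension $n$ and an undecidable set $\mathcal K\subseteq\mathbb N$ with the following property. Given $N$ and a rational $\gamma\in(0,1/8]$, one can compute two nilpotent controllable single-input modes on $\R^n$ such that:
\begin{enumerate}
\item[(a)] If $N\in\mathcal K$, the system freely switched in $[-1,1]^n$ with $\cS=\{0\}$ and $\cT=\{x_1\ge1/2\}$ has $\cR^\circ(\gamma)\cap\cT\ne\emptyset$.
\item[(b)] If $N\notin\mathcal K$, then under any switching and any inputs, every finite state sequence that starts with $\|x\|\le\gamma$ and keeps $\|x\|\le1/\gamma$ satisfies $|x_1|\le\gamma$ throughout.
\end{enumerate}
Hence this class has no resolution-complete algorithm and no algorithm for the relaxed problem.
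\end{theorem}
\begin{proof}
Fix a counter graph with an undecidable accepted set $\mathcal K$, and put $\Lambda=3/\gamma^2$. On triples $(a,b,h)$ define
\[
P_s(a,b,h)=(a,\Lambda(b-\zeta_sh),h),\qquad L_d(a,b,h)=(b,\Lambda^{-d}a,h).
\]
Label an edge $s\to s'$ of increment $d$ by $P_{s'}L_dP_s^{-1}$. Add a vertex $v_{\rm in}$ with one edge to the start node $s_0$, labelled
\[
(a,b,h)\mapsto P_{s_0}\bigl(\Lambda^{-N}(h+a),\,h+b,\,h\bigr).
\]
Add a vertex $v_{\rm out}$ with an identity edge from each halting node. All labels are invertible and preserve $h$.

\emph{Two colours.} Insert binary trees of identity edges before and after vertices, so that all in-degrees and out-degrees are at most two. The bipartite multigraph joining tails to heads is then a union of paths and even cycles. So the edges can be coloured $0$ and $1$ with at most one incoming and one outgoing edge of each colour at each vertex. Replace each edge of colour $q$ by three consecutive edges of colours $q,1-q,q$, the first carrying the label and the others the identity. No monochromatic directed cycle remains. Each colour therefore partitions the vertices into directed paths, some of them single vertices.

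\emph{The modes.} The state has one triple $x_v$ for each vertex $v$, and $x_1$ is the entry $h$ at $v_{\rm out}$. The dimension does not depend on $N$ or $\gamma$. Mode $q$ moves each triple along the outgoing edge of colour $q$, applying its label. Change coordinates at each vertex by the inverse of the product of labels from the beginning of its $q$-path. Each path then consists of three parallel scalar delay lines. Order all these lines, beginning with the $h$-line of the path that starts at $v_{\rm in}$. Feed $u/\gamma$ into the first line, feed $\epsilon>0$ times the last entry of each line into the next line, and discard the last entry of the last line.

The result is one delay line with nonzero weights, so it is nilpotent and controllable. Choose $\epsilon$ so small that, for both colours, all terms containing $\epsilon$ have absolute value at most $\gamma/2$ when $\|x\|\le1/\gamma$.

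(a) Wait $n$ steps in mode $0$ with zero input, and then apply $u=3\gamma/4$ once. This places $(0,0,3/4)$ at $v_{\rm in}$. With zero input, follow the colours of an accepting walk to $v_{\rm out}$. The nonzero triple always has an outgoing edge of the colour used, so all other triples stay zero. At a node $s$ with counters $(i,j)$ it equals $\frac34(\Lambda^{-i},\Lambda(\Lambda^{-j}-\zeta_s),1)$, which has norm $3/4$ by validity. The inserted vertices only copy triples. At the end $x_1=3/4$, and Lemma~\ref{lem:open} applies.

(b) Suppose the triple at $v_{\rm out}$ has $|h|>\gamma$ at some time, and trace it backwards. It cannot be traced to time zero. At a vertex other than $v_{\rm in}$ it must have arrived along an edge, since otherwise $|h|\le\gamma/2$. So it was created at $v_{\rm in}$ at a positive time, with the same $h$ and with $|a|,|b|\le\gamma/2<|h|/2$. It then followed a walk of the counter graph to a halting node.

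At a node $s$ of this walk with second counter $j\in\Z$, the middle entry is $\Lambda h(\omega\Lambda^{-j}-\zeta_s)$ for some $\omega\in[1/2,3/2]$. Since $N\notin\mathcal K$, the walk is not valid. So at some node either $\zeta_s=0$ and $j\le0$, or $\zeta_s=1$ and $j\ne0$. As $\Lambda\ge3$, both cases give $|\omega\Lambda^{-j}-\zeta_s|\ge1/2$. The entry then exceeds $\Lambda\gamma/2>1/\gamma$ in absolute value, a contradiction.

The last assertion follows by taking $l=\delta=\gamma$.
\end{proof}

\subsection{Second-order systems with one input}
In the plane the relaxed problem will turn out to be solvable. However, no fixed power of the number of locations bounds the length of counterexamples.

\begin{theorem}\label{thm:plane}
For every $d\ge2$ there are $4d+2$ nilpotent controllable modes with $n=2$ and $m=1$ for which the following holds. For all large $N$ there is a system $H$ with these modes, with $2dN$ locations, and with all sets in $[0,104]^2$, such that $\cR(1/2)\cap\cT\ne\emptyset$ but every counterexample of $H^{1/100}$ has length at least $N^d$.
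\end{theorem}
\begin{proof}
Divide $d$ distinct odd primes by powers of two to obtain multiplicatively independent numbers $a_1,\dots,a_d\in(1,2)$. The $(N+1)^d$ sums $\sum n_i\ln a_i$ with $0\le n_i\le N$ are distinct and lie in $[0,dN]$. Subtracting the closest two gives a product of at most $dN$ factors $a_i^{\pm1}$ that equals $e^\epsilon$, where $0<\epsilon\le dN^{1-d}$. For large $N$ we have $e^\epsilon\le2$.

Order the factors as follows. While factors on both sides of $1$ remain, take one below $1$ exactly when the current product is at least $1$. After that the product moves monotonically to $e^\epsilon$. All partial products thus lie in $[1/2,2]$. Pad with ones to obtain factors $\mu_i$, $0\le i<2dN$.

The locations are the residues $i$ modulo $2dN$. Put $c_i=0$ for even $i$ and $c_i=100$ for odd $i$. Location $i$ has the mode~\eqref{eq:hide} with $M=\mu_i$, $c=c_i$ and $c'=c_{i+1}$. Choose $\beta$ with $|1-fy|\le\beta/2$ for all $4d+2$ such modes and all $|y|\le4$. Put $\Theta=[0.99,1.01]$. Every invariant is $[0,104]\times\Theta$, and the only nonempty guards are
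\[
\mathcal G(i-1,i)=[c_i,c_i+4]\times\Theta.
\]
The initial set $\{(1,1)\}$ and the unsafe set $[2,4]\times\Theta$ both belong to location $0$.

Alternate steps and jumps, keeping $\theta=1$. Each lap multiplies $y=z-\theta c_i$ by $e^\epsilon$, and $y$ stays in $(0,4]$ until the first lap that ends with $y\ge2$. This gives a counterexample with $|u|\le1/2$.

Now consider $H^{1/100}$, where $\theta\in[0.98,1.02]$. We check by induction that steps and jumps must alternate. On entering location $i$, the value $y$ is the positive initial value times the factors used so far, and the guard gives $y<7$. An immediate jump is impossible because consecutive guards are disjoint. After one step, $z=y'+\theta c_{i+1}$ with $0<y'<14$. A second step would give $z^+\ge49+98$ for even $i$, and $z^+\le(14-98)/2$ for odd $i$. Both violate the invariant.

A counterexample therefore consists of $r$ full laps with $1.01e^{r\epsilon}\ge1.99$. Hence $r\ge1/(2\epsilon)$, and its length is $2dNr\ge N^d$.
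\end{proof}

\section{Shortening Runs of One Hidden Coordinate}\label{sec:scalar}
We now prepare the proof that Theorem~\ref{thm:three} is sharp. Fix finitely many logarithms $\lambda_1,\dots,\lambda_d$ of positive rationals, and let $W\ge1$ be an integer bound on their absolute values. The notation $\poly(t)$ means a quantity at most $(2t)^C$, where $C$ is computable from these rationals. We use the following case of the Baker--Fel'dman theorem~\cite[Theorem~3.1]{Baker}: for integers $n_i$ with $|n_i|\le t$,
\begin{equation}\label{eq:baker}
\textstyle\sum n_i\lambda_i\ne0\quad\Longrightarrow\quad\bigl|\sum n_i\lambda_i\bigr|^{-1}\le\poly(t).
\end{equation}

Consider a directed graph with at most $V$ vertices whose edges have weights among the $\lambda_i$. The weight $\lambda(p)$ of a walk $p$ is the sum of its edge weights. A \emph{run} is a walk together with real \emph{heights} that change by the edge weights. Its pairs $(v,h)$ are called \emph{configurations}. Recall that the edges of any walk decompose into simple cycles and a simple path between its ends. Let $0<\eta\le1/100$.

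We prove three lemmas. The first two make the heights of a run polynomially bounded, and the third shortens a run of bounded height.

\begin{lemma}\label{lem:residue}
Let $-b<0$ be the weight of a simple cycle, and let $J$ be a closed interval of length $\eta$. If some walk from $v$ to $v'$ has weight in $J+b\Z$, then so does one of length at most $L_1=\poly(V/\eta)$, a bound independent of $J$.
\end{lemma}
\begin{proof}
Put $P=\lceil b/\eta\rceil\le\lceil VW/\eta\rceil$, and take a shortest such walk. We may assume it has at least $VP$ edges. Then some vertex occurs $P+1$ times among its first $VP+1$ positions. By minimality, the weights of the corresponding prefixes are distinct modulo $b$. Two of them delimit a closed walk $c$ of length at most $VP$ with
\[
\lambda(c)=ib+\xi,\qquad i\in\Z,\quad 0<|\xi|\le b/P\le\eta .
\]
By~\eqref{eq:baker}, $1/b\le\poly(V)$, so $|i|\le\poly(V/\eta)$. Applying~\eqref{eq:baker} again gives $1/|\xi|\le\poly(V/\eta)$.

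Follow the prefix that leads to $c$, repeat $c$ exactly $j$ times, and finish by a simple path to $v'$. As $j$ runs from $0$ to $\lceil b/|\xi|\rceil$, the weight travels around $\R/b\Z$ in steps of size at most $\eta$. It therefore meets $J+b\Z$.
\end{proof}

\begin{lemma}\label{lem:height}
Consider a run with nonnegative heights that starts and ends below a level $\bar h\ge1$. There is a run with the same end vertices and with heights in $[0,\bar h+\poly(V/\eta)]$ that has the following property. For each of its configurations $(v,h')$ there is an original configuration $(v,h)$ with $|h'-h|\le\eta$ or $\min(h,h')\ge\bar h$.
\end{lemma}
\begin{proof}
An \emph{excursion} is a maximal part of the run with heights at least $\bar h$. It starts and ends below $\bar h+W$. We modify, in order, the excursions that rise above $\bar h+(V+1)W$. On the parts that are retained, we keep the new height minus the old height in $[0,\eta]$.

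The part of such an excursion up to its first point above $\bar h+(V+1)W$ has weight more than $VW$. Its edges therefore include a simple cycle $c_+$ of weight $a>0$. Rotate $c_+$ so that all its prefix weights are nonnegative, and let $t_+$ be a time at which this part visits the base vertex of $c_+$. In the same way, the part from the last point above $\bar h+(V+1)W$ yields a simple cycle $c_-$ of weight $-b<0$ with nonpositive suffix weights, based at a time $t_-\ge t_+$. Both parts have heights at most $\bar h+(V+2)W$. The walk $p$ from $t_+$ to $t_-$ thus has $|\lambda(p)|\le(V+2)W$.

Let $e\in[0,\eta]$ be the height difference at $t_+$, and let $i$ be the least integer with $ia\ge W(L_1+V+3)$. We seek a walk $p'$ with the ends of $p$, using only edges of the excursion, such that
\[
e+ia+\lambda(p')-\lambda(p)\in[0,\eta]+b\Z .
\]
One exists of the form $c_+^jp$. If $a/b$ is rational, choose $j\ge0$ with $(i+j)a\in b\Z$. Otherwise use the density of the positive multiples of $a$ modulo $b$. By Lemma~\ref{lem:residue}, we may take $p'$ of length at most $L_1$.

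Write the left side as $e'+i'b$ with $e'\in[0,\eta]$ and $i'\in\Z$. The choice of $i$ gives $i'\ge0$. Replace $p$ by $c_+^i\,p'\,c_-^{i'}$, so that the height difference at $t_-$ becomes $e'$.

On $c_+^i$ the height is at least its initial value, and on $c_-^{i'}$ it is at least its final value. On $p'$ it is at least $\bar h+ia-WL_1$. All inserted heights are thus at least $\bar h$, and all inserted vertices belong to the excursion. Since $ia\le W(L_1+2V+3)$, the inserted heights are at most $\bar h+\poly(V/\eta)$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Consider a run with heights in $[0,h^*]$, where $h^*\ge1$. There is a run with the same end vertices and of length $\poly(Vh^*/\eta)$ such that, for each of its configurations $(v,h')$, some original configuration $(v,h)$ has $|h'-h|\le18\eta$.
\end{lemma}
\begin{proof}
Put $P=\lceil V(h^*+1)/\eta\rceil$. By Dirichlet's theorem on simultaneous approximation, there is an integer $1\le r\le P^d$ such that every $r\lambda_i/\eta$ is within $1/P$ of an integer. Put $\tau=\eta/r$. Each edge weight is then a multiple of $\tau$ plus a remainder of absolute value at most $\tau/P$. The \emph{drift} $\dr(p)$ of a walk is the sum of its remainders. Put $N=V(h^*+1)/\tau\le\poly(Vh^*/\eta)$. Any walk with at most $N$ edges has $|\dr(p)|\le\eta$.

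\emph{Epochs.} Cut the run whenever the drift since the previous cut reaches $4\eta$ in absolute value. This gives \emph{full epochs}, each with a drift $\Delta$ satisfying $4\eta\le|\Delta|\le5\eta$, and a final epoch that may be empty. Within an epoch, let $g_t$ be the height $h_t$ minus the drift since the epoch began. Then $|g_t-h_t|\le5\eta$, and all $g_t$ lie in one coset of $\tau\Z$. So there are at most $N$ distinct pairs $(v_t,g_t)$.

Regard the epoch as a walk in the graph formed by these pairs and its own edges. In that graph, simple paths and simple cycles have drift at most $\eta$ in absolute value, and the weight of a cycle equals its drift.

\emph{A full epoch absorbs errors.} Suppose we are at the first vertex of a full epoch, with a height that differs from the original by $e$, where $|e|\le2\eta$. As $|\Delta|>\eta$, the graph of pairs has a simple cycle $c$ whose drift has the sign of $\Delta$. By~\eqref{eq:baker}, $1/|\dr(c)|\le\poly(N)$. Choose simple paths $p$ from the first pair to the base of $c$, and $p'$ from there to the last pair. Put
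\[
j=\left\lfloor\frac{\Delta-e-\dr(p)-\dr(p')}{\dr(c)}\right\rfloor .
\]
Then $j\ge0$ and $j|\dr(c)|\le9\eta$, so $p\,c^jp'$ has length $\poly(N)$. At a pair $(v_t,g_t)$, the height along this walk is $g_t+e$ plus its drift so far. That drift is at most $11\eta$ in absolute value, so the height is within $18\eta$ of $h_t$. By the choice of $j$, the final height is within $\eta$ of the original one.

\emph{Skipping epochs.} Label each full epoch by its first vertex and by $\lfloor h/\eta\rfloor$, where $h$ is its first height. Start at the original initial configuration. On arriving at a full epoch with error at most $\eta$, pass to the last full epoch with the same label. The error relative to that epoch is at most $2\eta$. Traverse it as above, arriving at its successor with error at most $\eta$. Each of the at most $V(h^*/\eta+1)$ labels is used at most once. Traverse the final epoch by a simple path in its graph of pairs, which gives errors of at most $7\eta$.
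\end{proof}

\begin{proposition}\label{prop:scalar}
Let $\cA$ be a finite set of nonzero rationals. Consider a graph with at most $V$ vertices whose edges carry multipliers from $\cA$, and a walk $(v_t)$ with values $0<|y_t|\le D$ that are multiplied accordingly. Let $0<\rho\le1\le D$. There is another such valued walk, with the same end vertices and of length at most $(2VD/\rho)^{C}$, each of whose pairs $(v,y')$ satisfies $v=v_t$ and $|y'-y_t|\le\rho$ for some $t$. Its values need not obey the bound $D$. The constant $C$ is computable from $\cA$.
\end{proposition}
\begin{proof}
Record the sign of $y$ in the vertex, and use the height $h=\ln(D/|y|)\ge0$. Put $\bar h=\ln(4D/\rho)$ and $\eta=\rho/(100D)$. Attach a new first vertex with a loop of weight $\ln2$ and a new last vertex with a loop of weight $-\ln2$, each by one edge of weight zero. The run extends to one that starts and ends at heights in $[0,\ln2)$. Apply Lemmas~\ref{lem:height} and~\ref{lem:bounded}, and then delete the visits to the two new vertices.

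Each remaining configuration is matched to an original one in one of two ways. Either the heights differ by at most $19\eta$, and then $|y'-y|\le D(e^{19\eta}-1)\le\rho$. Or both heights are at least $\bar h-18\eta$, and then $|y|,|y'|\le\rho/2$.
\end{proof}

\section{An Algorithm for Modes of Defect at Most One}\label{sec:alg}
Let $\cF$ have defect at most one. By trying $k=1,2,\dots$, find $k$ with $\operatorname{rank}\Gamma_w\ge n-1$ for all $w\in\cF^k$. We first construct the samples and then describe the search.

\subsection{Construction of the samples}
For $w\in\cF^k$ choose a rational row vector $\phi_w$ whose kernel is the range of $\Gamma_w$. Thus $\phi_w=0$ when the rank is $n$. Put $\psi_w=\phi_wA_w$, and scale so that $|\phi_wx|,|\psi_wx|\le\|x\|$. With unconstrained inputs, the word $w$ can steer $x$ to $x'$ exactly when $\psi_wx=\phi_wx'$. We call this common number the \emph{value} of the transition.

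Call $(w,w')$ \emph{rigid}, with multiplier $a$, if $\psi_{w'}=a\phi_w\ne0$. Let $\cA$ be the set of these multipliers. Let $\mathcal M$ consist of all the rows $\phi_w$ and $\psi_w$ and all the two-row matrices $F_{w,w'}=\binom{\phi_w}{\psi_{w'}}$. If $(w,w')$ is not rigid, the rows of $F_{w,w'}$ are independent or one of them is zero. Its range is then the product of the ranges of its rows.

A \emph{block} is a part of a trajectory with exactly $k$ steps. Suppose its two ends are moved by vectors $e,e'$ with $\psi_we=\phi_we'$. Adding $\Gamma_w^+(e'-A_we)$ to its inputs joins the new ends through the same sequence of locations. Compute a rational $K\ge1$ from $\cF$ such that:
\begin{itemize}
\item this operation changes all states and inputs by at most $K\max(\|e\|,\|e'\|)$;
\item $\|A_w\|\le K$ for all words of length less than $k$;
\item $\|F^+\|\le K$ for all $F\in\mathcal M$.
\end{itemize}

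Put $\rho=\delta/(4K^2)$ and $G=\rho\Z^n\cap[-D-1,D+1]^n$. Let $V=|\cQ|^2|G|^2|\cF|^k$, and let $L$ be the length bound of Proposition~\ref{prop:scalar}. Define
\begin{align*}
Y&=\Bigl\{j\rho\prod_{a\in\cA}a^{e_a}:\ j,e_a\in\Z,\ |j|\le D/\rho+1,\ |e_a|\le L\Bigr\},\\
\Sigma&=G\cup\bigl\{g+F^+(y-Fg):\ g\in G,\ F\in\mathcal M,\ y\text{ has entries in }Y\bigr\}.
\end{align*}
For fixed $\cF$, the number of \emph{samples} $|\Sigma|$ is polynomial in $|\cQ|D/\delta$.

\begin{lemma}\label{lem:samples}
If $\cR(1-\delta)\cap\cT\ne\emptyset$, then $H^\delta$ has a counterexample whose states after $0,k,2k,\dots$ steps lie in $\Sigma$.
\end{lemma}
\begin{proof}
Cut a counterexample of $H$ with $\|u\|\le1-\delta$ into $r$ blocks and a tail of fewer than $k$ steps. Let $(q_i,x_i)$, $0\le i\le r$, be the cut points, and choose $g_i\in G$ within $\rho/2$ of $x_i$. If $r=0$, it suffices to start from $g_0$ with the same inputs. Otherwise, give block $i$, with word $w_i$, the \emph{type} $(q_{i-1},g_{i-1},w_i,q_i,g_i)$. There are at most $V$ types. The value of the block is
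\[
y_i=\psi_{w_i}x_{i-1}=\phi_{w_i}x_i,\qquad |y_i|\le D .
\]

\emph{New values.} Split the sequence of blocks into \emph{chains} wherever $(w_i,w_{i+1})$ is not rigid. Within a chain $y_{i+1}=ay_i$ with $a\in\cA$, so its values are all zero or all nonzero. Leave the zero chains unchanged. Shorten each other chain by Proposition~\ref{prop:scalar}, in the graph whose edges are the consecutive pairs of types in that chain. If $\mu$ is the largest absolute value in a shortened chain, multiply all its values by $\rho\lfloor\mu/\rho\rfloor/\mu$. This moves each by at most $\rho$ and places it in $Y$.

We obtain a sequence of types and values with the same first and last types as before, and with these properties:
\begin{enumerate}
\item[(i)] Consecutive types were consecutive in the original trajectory. In particular, they share a location and a grid point.
\item[(ii)] Each value is within $2\rho$ of the value of an original block of the same type.
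\item[(iii)] Across a rigid pair, the value is multiplied by the multiplier of that pair.
\item[(iv)] The value is zero if $\psi_w=0$, and hence also if $\phi_w=0$. Indeed, such types occur only in zero chains.
\end{enumerate}

\emph{New cut points.} Between consecutive types with words $w,w'$ and shared grid point $g$, let $F=F_{w,w'}$, and let $y$ be the pair of new values. At the beginning use $g_0$, $F=\psi_w$ and the first value. At the end use $g_r$, $F=\phi_w$ and the last value. By (iii) and (iv), $y$ is in the range of $F$. So the sample $x'=g+F^+(y-Fg)$ satisfies $Fx'=y$. By (ii), $\|y-Fg\|\le3\rho$, and hence $\|x'-g\|\le3K\rho$.

\emph{New trajectory.} For each member of the new sequence, take the original block given by (ii). The two new cut points are within $4K\rho$ of its ends, and $\psi_w$ at the first equals $\phi_w$ at the second. Moving the ends to them changes states and inputs by at most $4K^2\rho=\delta$. By (i), the moved blocks join up. The first new cut point is within $4K\rho$ of $x_0$, and the last is within $4K\rho$ of $x_r$. Appending the tail with its original inputs gives a counterexample of $H^\delta$.
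\end{proof}

\subsection{Search and completeness}
The algorithm runs a breadth-first search on $\cQ\times\Sigma$, with inputs restricted to $\|u\|\le1$. The sources are the pairs in both the initial set and the invariant of $H^\delta$. An arc joins two pairs if $H^\delta$ can pass from one to the other in exactly $k$ steps, with any jumps. The targets are the pairs from which $H^\delta$ can reach its unsafe set in fewer than $k$ steps. If a target is found, the algorithm returns the corresponding trajectory. Otherwise it reports that $\cR(1-\delta)\cap\cT=\emptyset$.

\begin{theorem}\label{thm:alg}
This algorithm solves the relaxed problem for all systems that satisfy Assumption~\ref{as} and whose modes have defect at most one. For a fixed set of modes $\cF$, it takes time polynomial in the bit size of $(H,\delta)$ and in $D/\delta$. Its counterexamples have length at most $(2|\cQ|D/\delta)^{C}$, with $C$ computable from $\cF$. For defect zero, with $k$ chosen so that every $\Gamma_w$ has rank $n$, the length is $O(|\cQ|(D/\delta)^n)$.
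\end{theorem}
\begin{proof}
A returned trajectory is a counterexample of $H^\delta$ by construction, and a report of safety is correct by Lemma~\ref{lem:samples}. The search repeats no pair, so the length is less than $k|\cQ||\Sigma|$. For defect zero all $\phi_w$ vanish, and $\Sigma=G$.

Now fix $\cF$. The samples have polynomial bit size. As $n$ is fixed, inequalities for the sets of $H^\delta$ can be computed in polynomial time by eliminating $n$ variables. To test an arc, fix one of the $|\cF|^k$ words. The intermediate states are affine functions of $\tilde u\in\R^{km}$, so all constraints depend on the signs of polynomially many affine functions in a fixed dimension. A rational point in each face of their arrangement can be found in polynomial time~\cite{EOS}. For each point the states are known, and a compatible sequence of locations is found by a graph search on $\cQ\times\{0,\dots,k\}$. Targets are tested in the same way.
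\end{proof}

\begin{corollary}
Let $1\le m\le n$. The relaxed problem has an algorithm for all systems with $n$ states and $m$ inputs that satisfy Assumption~\ref{as} if and only if $n-m\le1$. If $n-m\ge2$, there is also no resolution-complete algorithm for these systems.
\end{corollary}
\begin{proof}
If $n-m\le1$, Theorem~\ref{thm:alg} applies. Otherwise take the systems of Theorem~\ref{thm:three} with $l=1/2$. Pass their input through $n-m-2$ unit delays, and add $m-1$ states $x_i^+=u_i$ with inputs of their own. Let each new coordinate range over $[-1,1]$ in the initial set and in $X$. The modes remain nilpotent and controllable, with input rank $m$. Part~(a) persists, with the first inputs stored initially in the delays. Part~(b) persists because it allows arbitrary inputs. Conclude as in Corollary~\ref{cor:three}.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have shown that stability and controllability of every mode do not make resolution-complete falsification possible, even with a tolerance on all constraints. With that tolerance, a grid suffices when switching hides no direction from the input. When it hides one, polynomially many samples suffice for fixed modes, with an exponent that must depend on them. When it hides two, there is no general algorithm.

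The threshold is a worst-case statement, and particular modes of larger defect may still be tractable. The hard instances rely on exact relations between different modes, so they say nothing against the results of~\cite{BF} for a single mode. The counterexamples returned by Theorem~\ref{thm:alg} obey the exact dynamics but satisfy the constraints only up to $\delta$. We have not treated exact constraints when $n-m=1$.

\begin{thebibliography}{99}
\bibitem{Alur} R.~Alur, C.~Courcoubetis, N.~Halbwachs, T.~A. Henzinger, P.-H. Ho, X.~Nicollin, A.~Olivero, J.~Sifakis, and S.~Yovine. The algorithmic analysis of hybrid systems. \emph{Theoretical Computer Science} 138, 1995.
\bibitem{AB} E.~Asarin and A.~Bouajjani. Perturbed Turing machines and hybrid systems. In \emph{LICS}, 2001.
\bibitem{BE} M.~Babaali and M.~Egerstedt. Pathwise observability and controllability are decidable. In \emph{IEEE Conference on Decision and Control}, 2003.
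\bibitem{Baker} A.~Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.
\bibitem{BF} A.~Bhatia and E.~Frazzoli. Sampling-based resolution-complete algorithms for safety falsification of linear systems. arXiv:0801.0570, 2008.
\bibitem{Blanc} M.~Blanc. PSPACE-completeness of the reachability relation of robust dynamical systems. arXiv:2610.26206, 2026.
\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis. When is a pair of matrices mortal? \emph{Information Processing Letters} 63, 1997.
\bibitem{CL} A.~Condon and R.~J. Lipton. On the complexity of space bounded interactive proofs. In \emph{FOCS}, 1989.
\bibitem{EOS} H.~Edelsbrunner, J.~O'Rourke, and R.~Seidel. Constructing arrangements of lines and hyperplanes with applications. \emph{SIAM Journal on Computing} 15, 1986.
\bibitem{FOPSW} N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell. On the decidability of reachability in linear time-invariant systems. In \emph{HSCC}, 2019. arXiv:1802.06575.
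\bibitem{Franzle} M.~Fr\"anzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. In \emph{CSL}, 1999.
\bibitem{Gao} S.~Gao, S.~Kong, W.~Chen, and E.~Clarke. Delta-complete analysis for bounded reachability of hybrid systems. arXiv:1404.7171, 2014.
\bibitem{HR} T.~A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. In \emph{HSCC}, 2000.
\bibitem{KCG} P.~Koiran, M.~Cosnard, and M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theoretical Computer Science} 132, 1994.
\bibitem{MHC} O.~Madani, S.~Hanks, and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence} 147, 2003.
\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Quartz} T.~Quartz, I.~O. Shevchenko, H.~De~Sterck, and J.~Liu. Mortality is undecidable for $2\times2$ integer matrices. arXiv:2611.06562, 2026.
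\bibitem{VP} L.~G. Valiant and M.~S. Paterson. Deterministic one-counter automata. \emph{Journal of Computer and System Sciences} 10, 1975.
\end{thebibliography}
\end{document}
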